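# A SHORT PROOF OF THE PARTIAL OPTIMAL TRANSPORT BOUND FOR MULTI-SOURCE PARTIAL DOMAIN ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Naram et al. (2026), which bounds the empirical target loss in multi-source partial domain adaptation by weighted source losses and partial Wasserstein distances. The proof applies the triangle inequality to one source sample and one target sample, and then sums the result over the transport plans. It uses no duality, no comparison of source and target risks, and no external lemma. We recover the theorem under its original assumptions and with its original constants, by way of a sharper bound that can hold with equality. The accompanying PAC-Bayes bound follows by a standard argument.

## 1 INTRODUCTION

A learner often has labels for several source domains and none for the target domain on which it will be tested. If the sources contain classes that never occur in the target, only part of each source is useful. This is the setting of multi-source partial domain adaptation (MSPDA). Partial optimal transport suits it well, because a partial transport plan can leave irrelevant samples unmatched.

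Naram et al. (2026, Theorem 3.2) turn this intuition into a bound on the empirical target loss, from which they derive a generalization bound and the algorithm MS-WARMPOT. Most of their proof estimates the difference between two weighted risks of an auxiliary classifier, one on the sources and one on the pseudo-labeled target.

We show that this difference never has to be formed. A target prediction can be joined to the true target label by a path of four steps through any source sample. Two steps are covered by the transport cost, and the other two are losses of the auxiliary classifier. Averaging over these paths handles all sources at once.

This note contributes the following:

- We prove the full theorem from one pointwise inequality and two one-line observations.
- We identify a slack in the theorem, namely the excess weighted source loss of the hypothesis. Once it is removed, no coefficient in the bound can be lowered.

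## 2 LITERATURE REVIEW

Comparing a hypothesis with one that does well on both domains, by means of the triangle inequality, goes back to Ben-David et al. (2010). Courty et al. (2017) combine this idea with transport between the labeled source and the pseudo-labeled target. Their bound contains a transport cost and the best joint error, and no source loss of the hypothesis itself. Turrisi et al. (2022) and Chen & Marchand (2023) give multi-source bounds of this form. Our sharper bound is its empirical, partial-transport counterpart, and we claim no novelty for the form.

The closest work is that of Naram et al. (2025, Theorem 3.3), who treat one source. The weights given by the marginals of a partial plan, and the total variation correction, are taken from there. Naram et al. (2026) adapt that argument to several sources. They add and subtract a source risk, express the resulting difference through the coupling, and pass to absolute values. They then add and subtract a second, mixed term, and bound the two pieces by Lipschitz continuity and the reverse triangle inequality. Courty et al. (2017) and Turrisi et al. (2022), who work under a probabilistic Lipschitz condition, also estimate a difference of risks and appeal to the Kantorovich–Rubinstein theorem to do so.

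Using the triangle inequality under a coupling is itself a familiar device. For example, Koç et al. (2025, Lemma 3.1) use it to bound a difference of risks by a transport cost involving the true target labels. Our ingredients are thus classical. The simplification comes from bounding each target loss by a sum of nonnegative terms before any averaging takes place.

## 3 THEORETICAL RESULTS

Section 3.1 fixes the notation and explains the idea. Section 3.2 states the main theorem and compares the proofs, and Section 3.3 passes to the population loss.

### 3.1 Problem Setup and Proposed Approach

We work in the setting of Naram et al. (2026). Inputs lie in $\mathcal X\subseteq\mathbb R^d$, all source and target labels lie in $\mathcal Y\subseteq\mathbb R$, and the loss is $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. For $k=1,\dots,K$, source $k$ supplies samples $(x_i^{(k)},y_i^{(k)})$, $i=1,\dots,n_k$. The target samples are $(\tilde x_j,\tilde y_j)$, $j=1,\dots,n_t$, and their labels are hidden from the learner.

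A hypothesis $w=g\circ f$ consists of a feature extractor $f$ and a classifier $g$. Its empirical target loss is
$$L_{\tilde{\boldsymbol z}}(w)=\frac1{n_t}\sum_{j=1}^{n_t}\ell(w(\tilde x_j),\tilde y_j).$$
Given constants $\zeta,\gamma\ge0$, the cost of matching sample $i$ of source $k$ with target sample $j$ is
$$C^{(k)}_{ij}=\zeta\gamma\,\|f(x_i^{(k)})-f(\tilde x_j)\|+\ell(y_i^{(k)},w(\tilde x_j)).\tag{1}$$

**Definition 3.1** (Caffarelli & McCann, 2010; Figalli, 2010)**.** For $\alpha_k,\beta_k\in(0,1]$, the partial Wasserstein distance for source $k$ is
$$\mathbb{PW}_k=\min_{\Pi}\sum_{i,j}\Pi_{ij}C^{(k)}_{ij}.\tag{2}$$
The minimum runs over nonnegative $n_k\times n_t$ matrices with total mass $\alpha_k$, row sums at most $1/(\beta_kn_k)$, and column sums at most $1/n_t$.

This is the quantity that Naram et al. (2026) denote by $\mathbb{PW}_{\alpha_k}(\frac1{\beta_k}P^f_{\boldsymbol z^{(k)}},Q^w_{\boldsymbol t})$. Repeated atoms make no difference, since merging them or splitting their mass evenly preserves feasibility and cost.

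Fix any minimizer $\Pi^{(k)}$ in (2), with row sums $p_i^{(k)}$ and column sums $q_j^{(k)}$. Set $r_j=\sum_k q_j^{(k)}/(K\alpha_k)$, so that $\sum_jr_j=1$. The weighted source and target losses of a classifier $h$ are
$$R_s(h)=\sum_{k,i}\frac{p_i^{(k)}}{K\alpha_k}\,\ell\big(h(f(x_i^{(k)})),y_i^{(k)}\big),\qquad R_t(h)=\sum_jr_j\,\ell\big(h(f(\tilde x_j)),\tilde y_j\big).\tag{3}$$
The transport and total variation terms are
$$D=\sum_k\frac{\mathbb{PW}_k}{K\alpha_k},\qquad \Delta=\frac12\sum_j\Big|\frac1{n_t}-r_j\Big|.\tag{4}$$

Our approach is to take a source feature-label pair $(u,y)$, a target pair $(\tilde u,\tilde y)$, and an auxiliary classifier $h$, and to follow the path
$$g(\tilde u)\ \longrightarrow\ y\ \longrightarrow\ h(u)\ \longrightarrow\ h(\tilde u)\ \longrightarrow\ \tilde y$$
in the label space. The cost (1) covers the first and third steps. The second and fourth average to $R_s(h)$ and $R_t(h)$.

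### 3.2 Bounds on the Empirical Target Loss

In the following theorem, the bound (6) is exactly that of Naram et al. (2026, Theorem 3.2), and the two definitions in (7) are their Eqs. (11) and (28). We write infima so that no minimizing classifier has to exist.

**Theorem 3.2.** *Let $\ell$ be a metric on $\mathcal Y$ that is $\zeta$-Lipschitz in each argument. Let $\mathcal W$ consist of the hypotheses whose classifier is $\gamma$-Lipschitz for the Euclidean distance, and let $\mathcal G$ be the set of these classifiers. For every $w=g\circ f\in\mathcal W$ and all $\alpha_k,\beta_k\in(0,1]$,*
$$L_{\tilde{\boldsymbol z}}(w)\le D+\Delta+\Lambda,\qquad\text{where }\ \Lambda=\inf_{h\in\mathcal G}\{R_s(h)+R_t(h)\}.\tag{5}$$
*Consequently,*
$$L_{\tilde{\boldsymbol z}}(w)\le R_s(g)+D+\Delta+L_f,\tag{6}$$
*where*
$$L_f=\inf_{\mathcal G}R_t+\Xi,\qquad \Xi=\Lambda-\Big(\inf_{\mathcal G}R_s+\inf_{\mathcal G}R_t\Big).\tag{7}$$

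The complete proof is in Appendix A. Its pointwise inequality (9), summed once, replaces the chain (18)–(27) of Naram et al. (2026). This removes both add-and-subtract steps, the splitting of absolute values, the reverse triangle inequality, and the separate estimate for each source. The change-of-measure lemma that they cite is replaced by its textbook one-line proof. The passage from (5) to (6) is the same observation as their Eq. (29).

The right-hand side of (6) exceeds that of (5) by exactly $R_s(g)-\inf_{\mathcal G}R_s$. Hence, the weighted source loss of $w$ is not needed to control the target loss. Appendix C gives an example in which (5) is an equality with all three terms positive, while (6) is strict.

The proof never uses the optimality of the plans or their row and column constraints. Both bounds therefore hold for arbitrary nonnegative matrices $\Pi^{(k)}$ of mass $\alpha_k$, such as those returned by an approximate solver, once $\mathbb{PW}_k$ is replaced by the cost of $\Pi^{(k)}$.

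### 3.3 PAC-Bayes Generalization Bounds

Now let the samples be random, with the labeled target sample $\tilde{\boldsymbol Z}$ drawn i.i.d. from $Q_{\tilde Z}$. Write $L_{Q_{\tilde Z}}(w)=\mathbb E_{(X,Y)\sim Q_{\tilde Z}}[\ell(w(X),Y)]$. Let $\boldsymbol S$ collect the observed data, that is, the labeled source samples and the target inputs. The optimal plans are chosen as functions of the hypothesis and $\boldsymbol S$, and, as usual, all quantities are assumed measurable.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $Q_W$ be a data-independent prior on $\mathcal W$, and let $\rho=P_{W|\boldsymbol S}$ be a posterior. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the samples,*
$$\mathbb E_\rho[L_{Q_{\tilde Z}}(W)]\le B+\mathbb E_\rho[D+\Delta+\Lambda]\le B+\mathbb E_\rho[R_s(G)+D+\Delta+L_F],\tag{8}$$
*where the terms in brackets are evaluated at $W=G\circ F$, and*
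$$B=\frac{\lambda}{8n_t}+\frac{D_{\rm KL}(\rho\,\|\,Q_W)+\log\frac1\delta}{\lambda}.$$

The outer inequality is the bound of Naram et al. (2026, Theorem 3.3). They write the probability as being over $\boldsymbol S$. Since $L_F$ depends on the target labels, we include these labels in the probability, as do Naram et al. (2025, Lemma 3.4). The deduction from Theorem 3.2 is the standard PAC-Bayes argument (Catoni, 2007; Alquier, 2024), which we give in Appendix B for completeness.

## A PROOF OF THEOREM 3.2

Fix $h\in\mathcal G$. For $(u,y)=(f(x_i^{(k)}),y_i^{(k)})$ and $(\tilde u,\tilde y)=(f(\tilde x_j),\tilde y_j)$, we have
$$\begin{aligned}\ell(g(\tilde u),\tilde y)&\le \ell(g(\tilde u),y)+\ell(y,h(u))+\ell(h(u),h(\tilde u))+\ell(h(\tilde u),\tilde y)\\ &\le C^{(k)}_{ij}+\ell(h(u),y)+\ell(h(\tilde u),\tilde y).\end{aligned}\tag{9}$$
Here, the first line is the triangle inequality. The second follows from (1), because $\ell(a,b)=\ell(a,b)-\ell(b,b)\le\zeta|a-b|$ and $h$ is $\gamma$-Lipschitz.

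Multiplying (9) by $\Pi^{(k)}_{ij}/(K\alpha_k)$ and summing over $k,i,j$ gives
$$R_t(g)\le D+R_s(h)+R_t(h).\tag{10}$$
Since $\sum_j(1/n_t-r_j)=0$ and $|\ell-\frac12|\le\frac12$, we also have
$$L_{\tilde{\boldsymbol z}}(w)-R_t(g)=\sum_j\Big(\frac1{n_t}-r_j\Big)\Big(\ell(w(\tilde x_j),\tilde y_j)-\frac12\Big)\le\Delta.\tag{11}$$
Adding (10) and (11) and taking the infimum over $h$ proves (5). Finally, (7) and $g\in\mathcal G$ give $\Lambda=L_f+\inf_{\mathcal G}R_s\le L_f+R_s(g)$, which proves (6). ∎

## B PROOF OF THEOREM 3.3

We use two classical facts (see Alquier, 2024).

- *Hoeffding's lemma.* If $V\in[0,1]$ is a random variable, then $\mathbb E[e^{s(\mathbb E[V]-V)}]\le e^{s^2/8}$ for all real $s$.
- *The Donsker–Varadhan inequality.* For probability measures $\rho,Q$ and bounded measurable $\phi$, we have $\mathbb E_\rho[\phi]-D_{\rm KL}(\rho\|Q)\le\log\mathbb E_Q[e^\phi]$.

Set
$$\phi(w)=\lambda\big(L_{Q_{\tilde Z}}(w)-L_{\tilde{\boldsymbol Z}}(w)\big)-\frac{\lambda^2}{8n_t},\qquad M=\mathbb E_\rho[\phi(W)]-D_{\rm KL}(\rho\|Q_W).$$
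With $\mathbb E$ denoting expectation over the samples,
$$\mathbb E[e^M]\le\mathbb E\,\mathbb E_{Q_W}[e^{\phi(W)}]=\mathbb E_{Q_W}\mathbb E[e^{\phi(W)}]\le1.$$
Here, the first step is the Donsker–Varadhan inequality, and the second holds because the prior does not depend on the data. The third is Hoeffding's lemma with $s=\lambda/n_t$, applied to each of the $n_t$ independent target samples.

By Markov's inequality, $M\le\log\frac1\delta$ with probability at least $1-\delta$. On this event,
$$\mathbb E_\rho[L_{Q_{\tilde Z}}(W)]\le B+\mathbb E_\rho[L_{\tilde{\boldsymbol Z}}(W)].$$
Inserting (5), and then $\Lambda\le L_F+R_s(G)$, yields (8). ∎

## C AN EXAMPLE WITH EQUALITY

Take $K=1$, $\alpha_1=\frac12$, $\beta_1=1$, $\mathcal X=\mathbb R$, $\mathcal Y=[0,1]$, $\ell(y,y')=|y-y'|$, and $\zeta=\gamma=1$. Let $f$ be the identity and $g\equiv0$. The source samples are $(-1,0)$ and $(0,\frac13)$. The target samples are $(-1,0)$, $(\frac13,1)$, and $(1,1)$. Then $L_{\tilde{\boldsymbol z}}(w)=\frac23$, and
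$$C^{(1)}=\begin{pmatrix}0&4/3&2\\ 4/3&2/3&4/3\end{pmatrix},\qquad \Pi^{(1)}=\begin{pmatrix}1/3&0&0\\ 0&1/6&0\end{pmatrix}.$$
This plan is the unique optimum, because it fills the zero-cost entry to its capacity $\frac13$ and puts the remaining mass on the next cheapest entry. Hence $r=(\frac23,\frac13,0)$, $D=\frac29$, and $\Delta=\frac13$.

Every $h\in\mathcal G$ satisfies $h(\frac13)-h(0)\le\frac13$, so
$$R_s(h)+R_t(h)\ge\tfrac13\big(h(0)-\tfrac13\big)+\tfrac13\big(1-h(\tfrac13)\big)\ge\tfrac19.$$
Equality holds for $h(u)=\min\{1,\max\{0,u+\frac13\}\}$, which also has $R_s(h)=0$. Thus $\Lambda=L_f=\frac19$, and (5) reads
$$\tfrac23=\tfrac29+\tfrac13+\tfrac19.$$
None of its three coefficients can therefore be lowered while the others are kept fixed. Since $R_s(g)=\frac19$, the bound (6) gives the larger value $\frac79$.
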